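\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}{Result}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{The Cost of Measuring Between Layers in Quantum Backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum backpropagation algorithm of Kerenidis, Landman and Prakash reads out the derivative at each layer by $\ell_\infty$ tomography and hands a classical estimate to the next layer. The number of calls to a layer is logarithmic in its width $d$. We determine the cost of this design when accuracy is required end to end. In our model, $L\ge3$ real orthogonal layers are black boxes that are visited once, in order. If only classical data passes between layers, estimating a single entry of the last derivative to a small constant error takes $\widetilde\Theta(\sqrt L\,d^{1-1/(L-1)})$ calls per layer. If $\widetilde O(1/\delta^2)$ qubits may pass as well, all entries of all $L$ derivatives can be estimated to error $\delta$ with $\widetilde O(1/\delta^2)$ calls per layer. This number of calls is optimal up to logarithmic factors when $d\ge1/\delta^2$.
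\end{abstract}

\section{Introduction}

Several quantum algorithms for deep learning treat a network one layer at a time. A quantum circuit processes a layer, its output is measured, and the result becomes the classical input of the next circuit \cite{AHKZ,KLP}. The design is modular and keeps circuits shallow, but reading out a vector of dimension $d$ is expensive.

For convolutional neural networks, Kerenidis, Landman and Prakash \cite{KLP} addressed this cost with $\ell_\infty$ tomography. It estimates every entry of a unit vector within $\delta$ from $O(\log d/\delta^2)$ preparations, and their backpropagation algorithm applies it to the derivative at every layer. For one state the bound is optimal up to logarithmic factors when $d\ge1/\delta^2$, as van Apeldoorn, Cornelissen, Gily\'en and Nannicini proved \cite{ACGN}.

The backpropagation guarantee \cite[Theorem 6.1]{KLP} is derived for one layer whose incoming derivative is given, and it does not compose. A unit vector with entries $\pm1/\sqrt d$ is close to zero in $\ell_\infty$ norm, yet the next layer may map it to a basis vector. This example leaves room for a better classical summary, since $O(1/\delta^2)$ random projections of a vector suffice to estimate any one inner product. In this paper we find the cost of the best classical summary, and we show that a small quantum memory recovers the cost that \cite{KLP} aimed for.

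Earlier work avoids intermediate readout in other ways. Rattew et al.\ \cite{RHG} give a coherent forward pass. Gradient estimation yields one expectation value at each of $L$ times with overhead about $\sqrt L$ \cite{HWM,XYZ}. Abbas et al.\ \cite{AKH} relate backpropagation to shadow tomography, for which Li \cite{Li} has given a polynomial-time algorithm. Shadow tomography saves copies of the input state, whereas we count calls to the layers, which occur inside the observables.

The closest lower bounds come from communication. They include the bound of Klartag and Regev \cite{KR} for the vector-in-subspace problem, the bound of Anshu, Landau and Liu \cite{ALL} for distributed inner product estimation, and the $\Omega(\sqrt d)$ bound of Arunachalam, Girish and Lifshitz \cite{AGL} for a product of four matrices. Exponents of the form $1-1/k$ also occur in the classical query complexity of $k$-fold Forrelation and its variants \cite{BS,SSW}. Hybrid query bounds \cite{AGK} limit the number of coherent calls to one oracle, which is a different restriction from ours.

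\section{Main results}

Let $W_1,\dots,W_L$ be real orthogonal $d\times d$ matrices, and put $g_0=e_1$ and $g_\ell=W_\ell g_{\ell-1}$. A \emph{layer-by-layer} algorithm has $L$ stages, and stage $\ell$ calls only $W_\ell$ and its transpose. The algorithm is \emph{measured} if only classical data, of any size, passes between stages. Throughout, $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $L$, $d$ and the inverse error.

\begin{result}[Measured backpropagation, Theorem \ref{thm:measured}]
Fix a sufficiently small constant $\delta>0$. For large $d$ and every $L\ge3$, the number of calls per layer that a measured algorithm needs to estimate $\ip{e_1}{g_L}$ within $\delta$ is
\[
\widetilde\Theta\big(\sqrt L\;d^{\,1-1/(L-1)}\big).
\]
\end{result}

The cost is about $\sqrt d$ for three layers and $d^{2/3}$ for four. From logarithmic depth on, no classical summary is substantially cheaper than full $\ell_2$ tomography with error $1/\sqrt L$ at every layer.

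Without the factor $\sqrt L$, the lower bound also holds when each layer is held in an arbitrary QRAM data structure with addresses and words of polylogarithmic length. For an orthogonal layer, the matrix-vector routine used in \cite{KLP} makes $\widetilde O(\sqrt d)$ QRAM queries. Our bound exceeds this from $L=4$ on.

\begin{result}[Backpropagation with quantum memory, Theorem \ref{thm:memory}]
For real orthogonal layers, a layer-by-layer algorithm can output at each stage $\ell$ a classical vector within $\delta$ of $g_\ell$ in $\ell_\infty$ norm, using $\widetilde O(1/\delta^2)$ calls per layer and keeping $\widetilde O(1/\delta^2)$ qubits between stages. It uses no transposes and $\mathrm{poly}(1/\delta,\log(Ld))$ other gates per stage. If $d\ge1/\delta^2$, every quantum algorithm needs $\Omega(L/\delta^2)$ calls in total.
\end{result}

Applying $\ell_\infty$ tomography to each $g_\ell$ separately costs $\widetilde O(L^2/\delta^2)$ calls. By Result 2, all the intermediate states together cost about as many calls as the last one.

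The width exponent in Result 1 follows from a level-$k$ inequality, in the manner of \cite{KR,AGL}. We prove that inequality by coupling Haar and Gaussian matrices, an idea of Ellis, Kindler, Lifshitz and Minzer \cite{EKLM}. The factor $\sqrt L$ needs a further construction, because in that regime a stage can learn far more than $d$ bits about a generic layer. Result 2 borrows mistake-driven updates and dyadic epochs from differential privacy \cite{HR,DNPR}, and the gentleness of noisy threshold tests from \cite{AR,BO}. Its additional ingredients are a chain of hypotheses held in quantum registers and a bound on the number of calls needed to move them through a layer.

Sections \ref{sec:model} and \ref{sec:prelim} give the model and the tools. Sections \ref{sec:measured} and \ref{sec:memory} prove the two results, and the Appendix proves a moment bound.

\section{Backpropagation Layer by Layer}\label{sec:model}

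\subsection{Matrix Expression}

Once the forward pass is fixed, backpropagation multiplies the derivative of the loss by one transposed Jacobian after another. We number these matrices in the order in which they are applied. Every orthogonal sequence occurs: take $1\times1$ convolutions with $d$ channels and weight matrices $W_\ell^T$, with biases that keep all activations at a constant in the linear range. The derivatives are then the vectors $g_\ell$.

\subsection{Query Model}

A \emph{call} applies $W_\ell$ or $W_\ell^T$, possibly controlled, to a register $\mathbb C^d$. The layers are fixed before the run. An algorithm must succeed with probability at least $2/3$ on every input, and its cost $q$ is the largest number of calls made in a stage. Algorithm 2 of \cite{KLP} is a measured layer-by-layer algorithm.

Result 2 extends to real matrices $J_\ell$ of norm at most one that are given by real block-encodings. Add a register with values in $\{0,\dots,L\}$. At step $\ell$, apply the block-encoding if this register is $0$, and then exchange its values $0$ and $\ell$ if the ancilla is nonzero. This step is orthogonal, and the block where the register and the ancilla are zero holds $J_\ell\cdots J_1g_0$. A kernel gradient is a linear image of such a derivative. It can be read by inserting a block-encoding of that linear map and its transpose as two extra layers. The errors are then relative to the normalizations of the block-encodings.

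\section{Preliminaries}\label{sec:prelim}

Entropies are in nats. We use the following known results.

\begin{theorem}[Estimation and tomography \cite{BHMT,ACGN}]\label{thm:tools}
Let $U\ket0=\ket v$ for a unit vector $v\in\R^d$, and allow controlled calls to $U$ and $U^\dagger$. One entry of $v$ can be estimated within $\epsilon$, with probability $0.99$, using $O(1/\epsilon)$ calls. The whole vector can be estimated within $\epsilon$ in $\ell_2$ norm, with probability $1-\epsilon^2$, using $\widetilde O(d/\epsilon)$ calls.
\end{theorem}

\begin{theorem}[Holevo \cite{Hol}]\label{thm:holevo}
The mutual information between a random variable $Y$ and the outcome of a measurement of a state $\psi_Y$ is at most the von Neumann entropy of $\E\,\psi_Y\psi_Y^*$.
\end{theorem}

\begin{theorem}[Shannon--Stam, see \cite{DCT}]\label{thm:stam}
For independent random vectors $Y_1,\dots,Y_B$ with densities and finite second moments, the differential entropy satisfies $\mathsf h(B^{-1/2}\sum_tY_t)\ge B^{-1}\sum_t\mathsf h(Y_t)$.
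\end{theorem}

\paragraph{Gaussian registers.}
A \emph{Gaussian register} has state space $L^2(\R^d)$ with respect to the standard Gaussian measure. Measuring the position of a state $F$ gives a sample of relative density $|F|^2$. A \emph{fresh} register is in the state $F=1$. Hermite degree decomposes the space as $\bigoplus_r\mathrm{Sym}^r(\mathbb C^d)$, and the following facts are standard \cite{Jan}.
\begin{enumerate}
\item[(G1)] The \emph{rotation} $F\mapsto F(W^T\cdot)$ acts as $W^{\otimes r}$ in degree $r$. On states of degree at most $N$ it therefore costs $N$ calls to $W$.
\item[(G2)] The \emph{shift} $S_aF(x)=e^{\ip ax/2-\norm a^2/4}F(x-a)$ is unitary and adds $a$ to the position. It satisfies $\nabla S_a=S_a(\nabla+a/2)$. The degree of $S_a1$ is Poisson with mean $\norm a^2/4$.
\item[(G3)] If $F_r$ is the part of $F$ of degree $r$, then $\norm{\nabla^kF}^2=\sum_rr(r-1)\cdots(r-k+1)\norm{F_r}^2$. Tensors carry the Euclidean norm.
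\end{enumerate}

\paragraph{Spherical harmonics.}
The group $O(d)$ acts on functions on the unit sphere, with its uniform probability measure, by $\pi(U)f=f(U^T\cdot)$. The spaces $H_k$ of harmonics of degree $k$ are irreducible, and
\begin{equation}\label{eq:dim}
n_k:=\dim H_k\le\min\{d^k,\ (e(1+d/k))^k\}.
\end{equation}
For a law $\mu$ on $O(d)$, put $T_\mu=\E_{U\sim\mu}\pi(U)$. If $\phi$ has density $f$ and $U\sim\mu$ is independent of $\phi$, then $U\phi$ has density $T_\mu f$.

The zonal harmonic $Z_k\in H_k$ with pole $e_1$ has $\norm{Z_k}^2=n_k$. For $0<\rho<1$, the Poisson kernel $\sum_{k\ge0}\rho^kZ_k$ is a probability density, and it integrates a harmonic polynomial to its value at $\rho e_1$ \cite{ABR}. Applying this to $x_1$ and $x_1^2-\norm x^2/d$ shows that the first coordinate has mean $\rho$ and variance at most $1/d$.

\begin{lemma}[Moment bound]\label{lem:moment}
Let $d\ge3$, $k\ge1$ and $p\ge2$, and let $f,g\in H_k$ be real or complex unit vectors. For Haar-random $U\in O(d)$,
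\[
\big(\E|\ip g{\pi(U)f}|^p\big)^{1/p}\le(3pk/d)^{k/2}.
\]
\end{lemma}
The proof is in the Appendix.

\section{Measured Backpropagation}\label{sec:measured}

\begin{theorem}\label{thm:measured}
Fix $0<\delta\le10^{-7}$. For all sufficiently large $d$ and all $L\ge3$, the least cost $q$ of a measured algorithm that estimates $\ip{e_1}{g_L}$ within $\delta$ satisfies
\[
\Omega\!\left(\frac{\sqrt L\,d^{1-1/(L-1)}}{\log^4d}\right)\le q\le\widetilde O\big(\sqrt L\,d^{1-1/(L-1)}\big).
\]
If a call instead applies an arbitrary $w$-qubit unitary determined by $W_\ell$, or its inverse, then $q=\Omega(d^{1-1/(L-1)}/(w\log d))$.
\end{theorem}

For the lower bounds we draw the first $L-1$ layers independently. We show that, given all the messages, a noisy copy of $g_{L-1}$ is almost uniform on the sphere. The last layer then hides a sign in that direction. We may assume that $d$ is even, by leaving one coordinate fixed. We set $\kappa=10^{-10}$ and $\rho=10^{-6}$, and we do not optimize constants.

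\subsection{Information in the Transcript}

Let $m_\ell$ be the classical output of stage $\ell$, and let $M=(m_1,\dots,m_{L-1})$. The probability of $M$ is a product of factors $\Pr[m_\ell\mid m_{<\ell},W_\ell]$. Hence the layers remain independent given $M$, and the conditional law of $W_\ell$ depends only on $m_{\le\ell}$. In particular $I(W_\ell;M)=I(W_\ell;m_\ell\mid m_{<\ell})$. The same statements hold for independent parameters from which the layers are generated.

For $\theta\in\R^{d/2}$, let $D_\theta$ be the block-diagonal matrix that rotates the $i$th coordinate plane by $\theta_i$.

\begin{lemma}\label{lem:info}
\begin{enumerate}
\item[(a)] If calls act on $w$ qubits, then $I(W_\ell;M)=O(qw)$.
\item[(b)] In the black-box model, if $W_\ell=D_\theta$ with $\theta\sim N(0,\epsilon^2I)$, then
\[
I(\theta;M)\le\big(6q\epsilon\sqrt{2\ln d}+4\big)\ln(2d+2).
\]
\end{enumerate}
\end{lemma}
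\begin{proof}
Fix $m_{<\ell}$ and defer measurements, so that the stage prepares a pure state $\psi$ and measures it. By Theorem \ref{thm:holevo} it suffices to bound the entropy of $\E\psi\psi^*$.

(a) The state is a vector-valued polynomial of degree at most $q$ in the $2\cdot4^w$ entries of the oracle and its inverse. It lies in the span of the coefficients, which has dimension at most $(2\cdot4^w+1)^q$.

(b) Each call has the form $I+E$, where $\norm E\le\norm\theta_\infty$ and $E$ is linear in the $d$ numbers $\cos\theta_i-1$ and $\sin\theta_i$. Expand $\psi$ as a polynomial in these numbers. Let $\mathcal V_r$ be the span of its coefficients of degree at most $r$. This space does not depend on $\theta$, and $\dim\mathcal V_r\le(d+1)^r$.

The part of degree $r$ has norm at most $\binom qr\norm\theta_\infty^r$, which is at most $2^{-r}$ when $r\ge6q\norm\theta_\infty$. For such $r$, the distance from $\psi$ to $\mathcal V_r$ is at most $2^{-r}$. Let $\mathbf r$ be the outcome of measuring $\psi$ in the decomposition $\bigoplus_r(\mathcal V_r\ominus\mathcal V_{r-1})$. Summing tail probabilities gives
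\[
\E\,\mathbf r\le6q\,\E\norm\theta_\infty+3\le6q\epsilon\sqrt{2\ln d}+3.
\]
A projective measurement does not decrease entropy, so the entropy of $\E\psi\psi^*$ is at most $H(\mathbf r)+\E\,\mathbf r\ln(d+1)$. Comparison with the law $2^{-r-1}$ gives $H(\mathbf r)\le(\E\,\mathbf r+1)\ln2$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $\mu$ be a random law with $\E\,\KL(\mu\|\mu_0)\le I_0$, and let $K>1$. There is a law $\tilde\mu$, determined by $\mu$, with density at most $e^K$ relative to $\mu_0$ and with $\E\,\TV(\mu,\tilde\mu)\le(I_0+1)/(K-1)$.
\end{lemma}
\begin{proof}
Let $f$ be the density of $\mu$. Remove the mass of the set $\{f>e^{K-1}\}$ and spread it according to $\mu_0$. The new density is at most $e^{K-1}+1\le e^K$. Since $x\ln x\ge-1$, we have $\E_\mu(\ln f)_+\le\KL(\mu\|\mu_0)+1$. Markov's inequality now bounds the removed mass.
\end{proof}

\subsection{The Last Layer}

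\begin{lemma}\label{lem:last}
Suppose that $W_{L-1}\cdots W_1=U_R\cdots U_1$, where given $M$ the $U_j$ are independent with laws $\mu_j$. Suppose also that there are laws $\tilde\mu_j$, determined by $M$, with
\begin{equation}\label{eq:conditions}
\sum_{j=1}^R\E\,\TV(\mu_j,\tilde\mu_j)\le10^{-2},\qquad
\sum_{1\le k\le\kappa d}\E\norm{T_{\tilde\mu_R}\cdots T_{\tilde\mu_1}Z_k}^2\le10^{-3}.
\end{equation}
Then for large $d$ the algorithm fails with probability more than $1/3$ on some input.
\end{lemma}
\begin{proof}
Independently of everything else, draw $\phi_0$ from the Poisson kernel with parameter $\rho$ and draw a uniform sign $b$. Put $\phi=U_R\cdots U_1\phi_0$, and let $W_L$ be the reflection that exchanges $b\phi$ and $e_1$. Then
\[
\ip{e_1}{g_L}=b\ip\phi{g_{L-1}}=b\ip{\phi_0}{e_1}.
\]
By Chebyshev's inequality, $\ip{\phi_0}{e_1}>\rho/2>\delta$ with probability $1-O(1/d)$. A correct algorithm therefore finds $b$ with probability at least $2/3-O(1/d)$.

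If each $\mu_j$ is replaced by $\tilde\mu_j$, the density of $\phi$ given $M$ becomes
\[
1+\sum_{k\ge1}\rho^kT_{\tilde\mu_R}\cdots T_{\tilde\mu_1}Z_k .
\]
The terms are orthogonal. For $k>\kappa d$, the $k$th term has squared norm at most $\rho^{2k}n_k\le2^{-k}$ by \eqref{eq:dim}. So for large $d$ the expected squared $L^2$ distance from $1$ is at most $2\cdot10^{-3}$.

It follows that the true conditional law of $\phi$ has expected total variation distance at most $0.04$ from the uniform law. If $\phi$ were uniform given $M$, the pair $(M,b\phi)$ would be independent of $b$. The last stage sees only this pair, so it finds $b$ with probability at most $0.54$.
\end{proof}

\subsection{Dependence on the Width}\label{sec:width}

Let $R=\min\{L-1,\lceil\log_2d\rceil\}\ge2$. Take $U_j=W_j$ Haar-random for $j\le R$, and let the remaining layers before the last be the identity. Put $K=10^{-3}d^{1-1/R}$, and let $\tilde\mu_j$ be given by Lemma \ref{lem:cut} with $\mu_0$ the Haar measure.

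If $\mu$ has density at most $e^K$, then $|\E_\mu u|\le e^{K/p}(\E_{\mu_0}|u|^p)^{1/p}$ for every function $u$. Lemma \ref{lem:moment} with $p=2\max\{K,k\}/k$ thus gives
\[
\norm{T_\mu|_{H_k}}^2\le\big(17\max\{K,k\}/d\big)^k.
\]
Consider the second sum in \eqref{eq:conditions}. A term with $k\le K$ is at most $d^k(17K/d)^{kR}\le0.017^{2k}$. A term with $K<k\le\kappa d$ is at most $(2ed/k)^k(17k/d)^{2k}\le(1600\kappa)^k$. The second condition therefore holds.

For a correct algorithm the first condition must fail. Since $\E\,\KL(\mu_j\|\mu_0)=I(W_j;M)$, Lemmas \ref{lem:info}(a) and \ref{lem:cut} give
\begin{equation}\label{eq:width}
q=\Omega\!\left(\frac K{Rw}\right)=\Omega\!\left(\frac{d^{1-1/(L-1)}}{w\log d}\right).
\end{equation}
This is the last claim of Theorem \ref{thm:measured}. Black-box calls have $w=O(\log d)$, so it also proves the main lower bound for $L=O(\log d)$.

\subsection{Dependence on the Depth}

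We now build a random rotation $D_\Theta$ out of $B$ independent small rotations. A stage learns $\widetilde O(1+q/\sqrt B)$ nats about its own small rotation. By Theorem \ref{thm:stam}, the $B$ stages together learn no more than that about $\Theta$.

These rotations commute, so a change of basis is needed between blocks. A stage with $q\gg d$ calls may learn a great deal about that change of basis, and we simply reveal it. The next lemma shows that the harmonics still contract.

\begin{lemma}\label{lem:torus}
Let $V\in O(d)$ be Haar-random. Let $\mu$ be a random law on the torus $\{D_\theta\}$, arbitrarily correlated with $V$, whose density relative to the uniform law is at most $e^{\kappa d}$. For $1\le k\le\kappa d$ and fixed $f\in H_k$,
\[
\E\norm{T_\mu\pi(V)f}^2\le2^{-k}\norm f^2.
\]
\end{lemma}
\begin{proof}
Assume $\norm f=1$ and put $K=\kappa d$. Choose an orthonormal basis $(Y_\alpha)$ of the complexification of $H_k$ with $\pi(D_\theta)Y_\alpha=e^{i\ip{w_\alpha}\theta}Y_\alpha$. Then
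\[
\norm{T_\mu\pi(V)f}^2=\sum_\alpha a_\alpha x_\alpha,\qquad
a_\alpha=|\hat\mu(w_\alpha)|^2\le1,\qquad x_\alpha=|\ip{Y_\alpha}{\pi(V)f}|^2.
\]

We first bound $\sum_\alpha a_\alpha$. The $w_\alpha$ form a sub-multiset of the weights of $\mathrm{Sym}^k(\mathbb C^d)$. For $0<s<1$, the characters of the symmetric powers have generating function
\[
G_s(\theta)=\prod_{j=1}^{d/2}|1-se^{i\theta_j}|^{-2}.
\]
For independent $\theta,\theta'\sim\mu$, each weight $w$ contributes $|\hat\mu(w)|^2\ge0$ to its coefficient in $\E\,G_s(\theta-\theta')$. Hence $s^k\sum_\alpha a_\alpha\le\E\,G_s(\theta-\theta')$.

The difference $\theta-\theta'$ has density at most $e^K$. For a uniform angle $t$ and $s\le1/2$, the variable $-2\ln|1-se^{it}|$ has mean zero and lies in an interval of length $5s$. Jensen's inequality and Hoeffding's lemma give, for $p\ge1$,
\[
\E\,G_s(\theta-\theta')\le\big(e^K\,\E_{\rm unif}G_s^p\big)^{1/p}\le\exp(K/p+2dps^2).
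\]
With $p=K/k$ and $s=k/\sqrt{dK}$ we obtain $\sum_\alpha a_\alpha\le(e^3\sqrt{dK}/k)^k$, for every value of $\mu$.

Lemma \ref{lem:moment} gives $\E x_\alpha^2\le(12k/d)^{2k}$, and there are at most $(2ed/k)^k$ indices $\alpha$. By Cauchy--Schwarz and $a_\alpha^2\le a_\alpha$,
\[
\Big(\E\sum_\alpha a_\alpha x_\alpha\Big)^2\le
\left(\frac{e^3\sqrt{dK}}k\cdot\frac{2ed}k\cdot\frac{144k^2}{d^2}\right)^k
=(288e^4\sqrt\kappa)^k\le4^{-k}.\qedhere
\]
\end{proof}

Let $R=\lceil2\log_2d\rceil$. By Section \ref{sec:width} we may assume $L-1\ge2R$. Put $B=\lfloor(L-1)/R\rfloor-1$, so that $B\ge L/(3R)$. The instance has $R$ blocks, padded with identity layers. Block $j$ consists of a Haar-random layer $V_j$ followed by layers $D_{\theta^{j,1}},\dots,D_{\theta^{j,B}}$, where
\[
\theta^{j,t}\sim N(0,\epsilon^2I),\qquad\epsilon^2=\frac{2\ln d}B.
\]
Its product is $U_j=D_{\Theta_j}V_j$ with $\Theta_j=\sum_t\theta^{j,t}$. We append $V_j$ to the message of its own stage, which can only help the algorithm.

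The vectors $\theta^{j,t}$ are independent given $M$, and $B^{-1/2}\Theta_j$ has the same unconditional law as each of them. Applying Theorem \ref{thm:stam} for each value of $M$ and then Lemma \ref{lem:info}(b), we get
\[
I(\Theta_j;M)\le\frac1B\sum_tI(\theta^{j,t};M)=O\!\left(\frac{q\log^2d}{\sqrt B}+\log d\right).
\]
Modulo $2\pi$, each coordinate of $\Theta_j$ has density at most $1+2\sum_{r\ge1}d^{-r^2}\le1+3/d$ relative to the uniform law. Let $\mu_j$ be the law of $D_{\Theta_j}$ given $M$. Then
\[
\E\,\KL(\mu_j\|{\rm unif})\le I(\Theta_j;M)+2.
\]

Apply Lemma \ref{lem:cut} on the torus with $K=\kappa d$. The resulting law $\tilde\mu_j$ depends only on the transcript up to the end of block $j$. Given the transcript of the earlier blocks, $V_j$ is Haar-random. So Lemma \ref{lem:torus} applies block by block, and for $1\le k\le\kappa d$ it gives
\[
\E\norm{T_{\tilde\mu_R}\pi(V_R)\cdots T_{\tilde\mu_1}\pi(V_1)Z_k}^2\le2^{-kR}n_k\le d^{-k}.
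\]
The second condition in \eqref{eq:conditions} holds for these laws translated by the $V_j$. For a correct algorithm the first must fail, so
\[
R\left(\frac{q\log^2d}{\sqrt B}+\log d\right)=\Omega(d).
\]
Hence $q=\Omega(d\sqrt L/\log^{7/2}d)$, which completes the lower bound.

\subsection{Matching Algorithms}

\paragraph{Case 1: $L\le\log_2d$.}
Define $A>0$ by $(1+d/A^2)^{L-1}=\delta^2d/100$. In this range of $L$ we have $A^2=O(d^{1-1/(L-1)})$.

Start from $\hat g_0=e_1$. Stage $\ell<L$ shifts a fresh Gaussian register by $A\hat g_{\ell-1}/\norm{\hat g_{\ell-1}}$, rotates it by $W_\ell$ and measures its position. By (G1) and (G2), $O(A^2+\log L)$ calls do this within total variation distance $1/(100L)$. After rescaling, the outcome is
\[
\hat g_\ell=W_\ell\hat g_{\ell-1}+\norm{\hat g_{\ell-1}}\,\xi_\ell/A,\qquad\xi_\ell\sim N(0,I).
\]
Thus $\E\norm{\hat g_\ell}^2=(1+d/A^2)^\ell$. The sequence $y_\ell=\ip{e_1}{W_L\cdots W_{\ell+1}\hat g_\ell}$ is a martingale with $y_0=\ip{e_1}{g_L}$, and
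\[
\mathrm{Var}(y_{L-1})=A^{-2}\sum_{\ell=0}^{L-2}(1+d/A^2)^\ell\le\delta^2/100.
\]
With probability at least $0.95$, both $|y_{L-1}-y_0|\le\delta/2$ and $\norm{\hat g_{L-1}}\le\delta\sqrt d$. The last stage then estimates $y_{L-1}$ within $\delta/2$ using $O(\sqrt d)$ calls, by Theorem \ref{thm:tools}. This fits the bound because $L\ge3$.

\paragraph{Case 2: $L>\log_2d$.}
Here $d^{1/(L-1)}=O(1)$. Given a unit vector $\hat g_{\ell-1}$, put $v=W_\ell\hat g_{\ell-1}$ and draw a Haar-random $Q\in O(d)$. Two calls implement the reflection that exchanges an extra basis state with $Qv$. Run $\ell_2$ tomography on this reflection to get a real unit vector $u$ with $\E\norm{u-Qv}^2\le\delta^2/(3L)$. This costs $\widetilde O(d\sqrt L)$ calls. Set $\hat g_\ell=Q^Tu$.

The reflection depends only on $Qv$, so the law of $\hat g_\ell$ is invariant under the orthogonal maps that fix $v$. Hence $\E[\hat g_\ell\mid v]=\alpha v$, where $\alpha$ does not depend on $v$ and $2(1-\alpha)\le\delta^2/(3L)$. Therefore
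\[
\E\norm{\hat g_L-g_L}^2=2(1-\alpha^L)\le\delta^2/3.
\]
Markov's inequality finishes the proof of Theorem \ref{thm:measured}.

\section{Backpropagation with Quantum Memory}\label{sec:memory}

\begin{theorem}\label{thm:memory}
Let $L,d\ge2$ and $0<\delta\le1/2$. There is a layer-by-layer algorithm that, for any $W_1,\dots,W_L\in O(d)$, outputs a sparse vector $\hat g_\ell$ at each stage $\ell$ such that, with probability at least $0.99$,
\[
\norm{\hat g_\ell-g_\ell}_\infty\le\delta\quad\text{for all }\ell.
\]
Stage $\ell$ uses $\widetilde O(1/\delta^2)$ calls to $W_\ell$, none to $W_\ell^T$, and $\mathrm{poly}(1/\delta,\log(Ld))$ other gates. It passes on $\widetilde O(1/\delta^2)$ qubits. If $d\ge1/\delta^2$, any quantum algorithm with this accuracy makes $\Omega(L/\delta^2)$ calls in total, in whatever order it calls the layers and their transposes.
\end{theorem}

The algorithm keeps Gaussian registers $X^0,\dots,X^h$. Register $X^j$ holds $Aa^j$ plus Gaussian noise, and we call $a^j$ its \emph{signal}. The signal $a^0$ is $g_\ell$. Each other signal is corrected until it is close to the previous one in $\ell_\infty$ norm. Level $j$ starts again from zero every $2^{h-j}$ stages, and we call such a period an \emph{epoch} of level $j$. Level $h$ starts again at every stage, so its signal is known classically.

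\subsection{Variable Summary and Operations}

In the table, $C$ is a sufficiently large absolute constant.
\begin{center}
\begin{tabular}{|l|l|}\hline
Variable&Meaning\\\hline
$h=\lceil\log_2L\rceil$&last level\\
$\Lambda=\ln(Ld/\delta)$&logarithmic factor\\
$\eta=\delta/(2h)$&size of a correction\\
$J=3/\eta^2$&bound on the corrections at a level in one epoch\\
$\lambda=1/(8h)$&damping rate\\
$\nu=\eta/(48h^2)$&resolution of a test\\
$A=C\Lambda/\nu$&signal strength\\\hline
\end{tabular}
\end{center}

Besides rotations and shifts, we use four operations.
\begin{itemize}
\item A \emph{reset} replaces a register by a fresh one. Its signal becomes zero.
\item A \emph{damping} mixes $X$ with a fresh register $\xi$ by an orthogonal change of variables and keeps $(1-\lambda)X+\sqrt{1-(1-\lambda)^2}\,\xi$. The signal is multiplied by $1-\lambda$.
\item A \emph{test} of $Y$ against $t$, where $Y$ is $X_i^j$ or $\pm(X_i^{j-1}-X_i^j)$, is the measurement whose Kraus operators multiply the state by $m_0(Y-At)$ and $m_1(Y-At)$, with
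\[
m_0(z)=(1+e^z)^{-1/2},\qquad m_1(z)=e^{z/2}(1+e^z)^{-1/2}.
\]
The test \emph{fires} if the outcome is $1$.
\item A \emph{reading} of $X_i^j$ tests it against $3h,3h-\nu,3h-2\nu,\dots$, going no lower than $-4h$. It stops at the first threshold that fires and returns that threshold.
\end{itemize}

\begin{algorithm}[ht]
\caption{Stage $\ell$ of backpropagation with quantum memory}\label{alg}
Before stage 1, $X^0$ is a fresh register shifted by $Ae_1$. The counter $c_j$ estimates $\norm{a^j}^2$.
\begin{enumerate}
\item \textbf{Reset and rotation.} For each $j\ge1$ such that $2^{h-j}$ divides $\ell-1$, reset $X^j$ and set $c_j=0$. Rotate all registers by $W_\ell$.
\item \textbf{Norm control.} While some $j\ge1$ has $c_j>1+j/h$, take the least such $j$ and make a \emph{damping at level $j$}: damp $X^j,\dots,X^h$ and multiply $c_j,\dots,c_h$ by $(1-\lambda)^2$.
\item \textbf{Correction.} For $j=1,\dots,h$ and $\sigma=\pm1$, run a \emph{scan}, which tests $\sigma(X_i^{j-1}-X_i^j)$ against $3\eta/2$ for all $i\in[d]$. After the first scan in which a test fires, make a correction for each $i$ that fired and return to Step 2.

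A \emph{correction at level $j$} does the following for $j'=j,\dots,h$: read $X_i^{j'}$, with result $t$; add $2\sigma\eta t+\eta^2$ to $c_{j'}$; shift $X^{j'}$ by $\sigma A\eta e_i$.
\item \textbf{Output.} When no test fires in any of the $2h$ scans, output $\hat g_\ell=a^h$.
\end{enumerate}
Abort if a reading returns nothing, or if some level would exceed $J$ corrections or $96h^2$ dampings in one of its epochs.
\end{algorithm}

We first analyze the ideal run of Algorithm \ref{alg}, in which degrees are not truncated. With idle steps added, it follows a fixed schedule of $e^{O(\Lambda)}$ operations. Here and below, the constant in $e^{O(\Lambda)}$ does not depend on $C$.

\subsection{Accuracy}

Keep all discarded registers, and regard all fresh registers as present from the start. Let $\xi$ be the vector of all initial positions. For a record $o$ of test outcomes, the current positions are $Q_o\xi+s_o$, with $Q_o$ orthogonal. Induction on the operations shows that the unnormalized state for this record is
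\begin{equation}\label{eq:state}
\Psi_o=S_{s_o}\big(F_o\circ Q_o^{-1}\big),
\end{equation}
where $F_o(\xi)$ is the product of the test amplitudes along $o$. The records therefore have the same law as in a classical process that draws a Gaussian $\xi$ and lets each test fire with probability $m_1^2$.

A fresh register is invariant under rotations, so we may pretend that each $W_\ell$ also rotates the registers not yet used. The noise in a test is then a linear form in $\xi$ of variance at most $2$. It is determined by the stage, the coordinate, the levels and sign involved, and the numbers of dampings those levels have received in their current epochs. There are $m=e^{O(\Lambda)}$ such forms.

By a union bound, all these forms have absolute value at most $A\nu/2$, except with probability $e^{-\Omega(C\Lambda)}$. Let $y$ denote the signal part of a tested quantity, so that $Y=Ay+{\rm noise}$. A second union bound shows that, except with probability $e^{-\Omega(C\Lambda)}$, the run is \emph{reliable}: every test fires if $y\ge t+\nu$ and does not fire if $y\le t-\nu$.

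\begin{lemma}\label{lem:accuracy}
A reliable run does not abort. It has $\norm{a^j}\le3h$ at all times, and $\norm{\hat g_\ell-g_\ell}_\infty\le\delta$ for all $\ell$.
\end{lemma}
\begin{proof}
Put $\Delta_j=\norm{a^{j-1}-a^j}^2$. We prove by induction on time that
\begin{enumerate}
\item[(i)] $\Delta_j\le3$, and $\Delta_j$ does not increase during an epoch of level $j$;
\item[(ii)] $|c_j-\norm{a^j}^2|\le1/(4h)$.
\end{enumerate}
By (i), $\norm{a^j}\le1+\sqrt3h\le3h$. Every reading therefore returns the signal entry within $2\nu$.

At the end of a stage $c_j\le2$, so $\norm{a^j}^2\le3$ by (ii). Thus each epoch starts with $\Delta_j\le3$. Rotations preserve $\Delta_j$. An operation at a level greater than $j$ changes neither $a^{j-1}$ nor $a^j$. An operation at a level less than $j$ shifts both equally or shrinks both by the same factor. It remains to consider operations at level $j$.

A correction at level $j$ occurs only if $\sigma(a_i^{j-1}-a_i^j)\ge\eta$, so it lowers $\Delta_j$ by at least $\eta^2$. Corrections from one scan concern distinct coordinates and do not affect each other.

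For a damping at level $j$, put $\beta=1+j/h-1/(4h)\le2$. By (ii) and the minimality of $j$, we have $\norm{a^j}^2\ge\beta$ and $\norm{a^{j-1}}^2\le\beta-1/(2h)$. For $j=1$ this uses $\norm{a^0}=1$. Since $2\ip{a^{j-1}}{a^j}\le\norm{a^{j-1}}^2+\norm{a^j}^2$, the damping lowers $\Delta_j$ by at least
\[
\lambda\big((1-\lambda)\norm{a^j}^2-\norm{a^{j-1}}^2\big)\ge\lambda\Big(\frac1{2h}-2\lambda\Big)=\frac1{32h^2}.
\]
This proves (i). It also shows that an epoch has at most $J$ corrections and $96h^2$ dampings at its level.

Epochs are nested, so a register receives at most $hJ$ shifts in one epoch. Each shift adds at most $4\eta\nu$ to the error of its counter, and dampings shrink that error. The total is at most $4hJ\eta\nu=1/(4h)$, which proves (ii).

In Step 4, $\norm{a^{j-1}-a^j}_\infty\le2\eta$ for every $j$. Hence $\norm{a^h-g_\ell}_\infty\le2h\eta=\delta$.
\end{proof}

\subsection{Bounding the Degree}

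The tests do not disturb the positions, but they raise the degree, and the degree is the number of calls needed for the next rotation. A run contains at least $Ld$ tests. The next lemma shows that, up to logarithmic factors, only those that fired on the current registers contribute.

\begin{lemma}\label{lem:degree}
There is $N=O(C^2\Lambda^2h^9/\delta^2)$ such that, at every step of the ideal run, the total degree of $X^0,\dots,X^h$ exceeds $N$ with probability $e^{-\Omega(C\Lambda)}$.
\end{lemma}
\begin{proof}
Call a component of $\xi$ \emph{active} if it belongs to the current epoch of some level, either in the initial register of that epoch or in a register reserved for its dampings. The matrix $Q_o$ does not mix active and inactive components.

Consider a reliable run. The current epoch of a level takes part in at most $J$ fired tests with the preceding level, at most $2J$ with the following level, and at most $hJ$ in readings. So at most $\Phi=(h+1)(h+3)J$ fired tests involve active components. Also, the restriction of $s_o$ to $X^0,\dots,X^h$ has norm at most $\bar s=3hA\sqrt{h+1}$. Call a record \emph{good} if it has these two properties. The other records have total probability $e^{-\Omega(C\Lambda)}$.

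\emph{Complex perturbations.} Put $\tau^2=1/(2\Phi)$. Let $z=u+iv$ with $|v|\le\tau$, and let $p_b=m_b(u)^2$. The functions $m_b$ are analytic for $|v|<\pi$, and
\[
|m_b(z)|^2=\frac{p_b}{|p_0+p_1e^{iv}|}\le\frac{p_b}{1-p_1\tau^2},
\]
because $|p_0+p_1e^{iv}|^2=1-2p_0p_1(1-\cos v)\ge1-p_1\tau^2$. Consequently
\begin{equation}\label{eq:test}
|m_0(z)|^2+(1-\tau^2)|m_1(z)|^2\le1.
\end{equation}
Let $\omega$ be a complex vector supported on the active components. Let $|\omega|_*$ be the largest modulus of the $m$ noise forms at $\omega$, and suppose $|\omega|_*\le\tau$. Tests without active components are unperturbed and satisfy $m_0^2+m_1^2=1$. Applying \eqref{eq:test} to the others, from the leaves of the tree of records to its root, gives
\[
\sum_o(1-\tau^2)^{n(o)}|F_o(\xi+\omega)|^2\le1,
\]
where $n(o)$ counts the fired tests that involve active components. Since $(1-\tau^2)^\Phi\ge1/2$, we get $\sum_{o\text{ good}}|F_o(\xi+\omega)|^2\le2$.

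\emph{Derivatives.} Write $\nabla_*$ for the gradient in the active components. For arbitrary $\omega$ supported on them, apply Cauchy's estimate to the vector-valued function $z\mapsto(F_o(\xi+z\omega))_{o\text{ good}}$. This gives
\[
\sum_{o\text{ good}}\big|\nabla_*^rF_o(\xi)[\omega,\dots,\omega]\big|^2\le2\,r!^2\,(|\omega|_*/\tau)^{2r}.
\]
Now let $\omega$ be a standard complex Gaussian vector. Then $\E|T[\omega,\dots,\omega]|^2=r!\norm T^2$ for every symmetric tensor $T$ of order $r$, and $\E|\omega|_*^{2r}\le m\,2^rr!$. Averaging over $\omega$ and $\xi$ yields
\begin{equation}\label{eq:deriv}
\sum_{o\text{ good}}\norm{\nabla_*^rF_o}^2\le2m\,r!^2(4\Phi)^r.
\end{equation}

\emph{Degree.} Let $\nabla$ be the gradient in $X^0,\dots,X^h$. Under $Q_o^{-1}$ these directions become orthonormal active directions, so $\norm{\nabla^r(F_o\circ Q_o^{-1})}\le\norm{\nabla_*^rF_o}$. Put $k=\lceil C\Lambda\rceil$ and $\Gamma=\bar s/2+2k\sqrt\Phi$. By \eqref{eq:state}, (G2) and \eqref{eq:deriv},
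\[
\Big(\sum_{o\text{ good}}\norm{\nabla^k\Psi_o}^2\Big)^{1/2}
\le\sum_{r=0}^k\binom kr(\bar s/2)^{k-r}\sqrt{2m}\,(2k\sqrt\Phi)^r=\sqrt{2m}\,\Gamma^k.
\]
Take $N=\lceil4\Gamma^2\rceil+k$. By (G3), the good records have weight at most $2m\,4^{-k}=e^{-\Omega(C\Lambda)}$ in degrees above $N$.
\end{proof}

\subsection{Running Time}

Truncate the registers to total degree $N$, sending any overflow to a failure flag. By Lemma \ref{lem:degree} and a hybrid argument over the $e^{O(\Lambda)}$ operations, the output law changes by $e^{-\Omega(C\Lambda)}$. Each stage now makes $N=\widetilde O(1/\delta^2)$ calls, by (G1).

To count gates, store a Hermite basis state as the sorted list of its coordinates of nonzero degree, together with those degrees. All the lists fit in $\widetilde O(N)$ qubits.

For a rotation, let $\mathbf n$ be the vector of degrees and $r=\sum_in_i$. The isometry
\[
\ket{\mathbf n}\mapsto\sum_i\sqrt{n_i/r}\,\ket i\ket{\mathbf n-e_i}
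\]
takes $\mathrm{poly}(N,\Lambda)$ gates, and iterating it produces the corresponding symmetric tensor. We apply $W_\ell$ to each factor and undo the conversion.

A correction shift, or a test inside a reading, acts on one known coordinate, hence on a space of dimension $O(N)$. The same holds for the initial shift.

A damping or a scan applies one local operation to all $d$ coordinates of two registers. After truncation and dilation, that operation is a unitary of dimension $O(N^2)$ on the two degrees and the flags. For a damping it fixes the empty state, in which the degrees and flags are zero. For a scan it does so up to error $e^{-\Omega(A\eta)}$, because the test fires on the empty state with probability at most $e^{1-3A\eta/2}$. We adjust the unitary to fix the empty state exactly, at a total error of $d\,e^{-\Omega(A\eta)}$ per scan.

The adjusted unitary preserves the set of nonempty coordinates. It is therefore enough to merge the two lists reversibly and apply it to each entry. For a scan we then measure the set of flagged coordinates and clear their flags. Finally we separate the lists again.

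Each of these operations takes $\mathrm{poly}(N,\Lambda)$ gates, and a stage has $\mathrm{poly}(h,1/\delta)$ of them. With Lemma \ref{lem:accuracy}, this proves the upper bound in Theorem \ref{thm:memory}.

\subsection{Optimality}

Let $n=\lfloor1/(2\delta^2)\rfloor\le d$. Let each layer multiply the first $n$ coordinates by its own unknown signs, and let $W_1$ begin with a known map from $e_1$ to the uniform unit vector on those coordinates. The first $n$ entries of $g_L$ are $\pm1/\sqrt n$, and $1/\sqrt n>\delta$. An accurate estimate of $g_L$ therefore reveals the parity of all $Ln$ signs. One call costs at most one query to the signs, and parity requires $Ln/2$ quantum queries \cite{BBC}. This completes the proof of Theorem \ref{thm:memory}.

\section{Conclusions}

For black-box orthogonal layers visited once, the cost of about $1/\delta^2$ calls per layer proposed in \cite{KLP} can be achieved end to end, and for wide layers it is optimal up to logarithmic factors. Achieving it requires quantum memory between the layers. With a classical interface, a single entry at small constant accuracy costs $\widetilde\Theta(\sqrt L\,d^{1-1/(L-1)})$ calls per layer for $L\ge3$.

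Our hard instances have many channels. The lower bound does not apply to layers with few parameters, which can be read in full and passed on, and it does not cover algorithms that return to earlier layers. Algorithm \ref{alg} relies on the layers being real, so that all its tests commute. We leave open whether one pass with $\widetilde O(1/\delta^2)$ forward calls per layer suffices for complex black-box layers.

\section{Appendix: Proof of the Moment Bound}

We prove Lemma \ref{lem:moment}. Identify $H_k$ isometrically with the traceless symmetric tensors of order $k$, so that $\pi(U)=U^{\otimes k}$. For a real matrix $G$, put $P(G)=\ip g{G^{\otimes k}f}$.

Let $G$ have independent $N(0,1/d)$ entries. As a form in these $d^2$ entries, $P$ has a symmetric traceless coefficient tensor of norm one. So $P$ has pure Hermite degree $k$, and $\E|P(G)|^2=k!/d^k$. Gaussian hypercontractivity \cite{Jan} states that $\norm P_p\le(p-1)^{k/2}\norm P_2$ for such a polynomial. Hence
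\begin{equation}\label{eq:gauss}
(\E|P(G)|^p)^{1/p}\le(pk/d)^{k/2}.
\end{equation}

Write the polar decomposition as $G=US$. Then $U$ is Haar-random and independent of $S$, and the law of $S$ is invariant under conjugation. The compression of $\E\,S^{\otimes k}$ to $H_k$ is self-adjoint and commutes with $O(d)$, so it is a scalar $b_k$. It follows that
\[
\E[P(G)\mid U]=b_kP(U).
\]

To bound $b_k$, take $z=(e_1+ie_2)/\sqrt2$. The tensor $z^{\otimes k}$ is symmetric, traceless and of norm one. By Jensen's inequality,
\[
b_k=\E(z^*Sz)^k\ge s_1^k,\qquad\text{where }s_r=\E\,\mathrm{tr}(S^r)/d.
\]
We have $s_2=1$ and $s_4=2+1/d\le3$. H\"older's inequality gives $s_2\le s_1^{2/3}s_4^{1/3}$, so $s_1\ge3^{-1/2}$. Conditional expectation contracts $L^p$, and \eqref{eq:gauss} now gives
\[
(\E|P(U)|^p)^{1/p}\le b_k^{-1}(pk/d)^{k/2}\le(3pk/d)^{k/2}.\qquad\square
\]

\end{document}
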